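\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\gb}{\bar{\mathbf{g}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\FT}{\mathcal{F}_T}
\newcommand{\RT}{\mathcal{R}_T}
\newcommand{\Vb}{\bar V(g)}

\begin{document}

\title{Long-term Fairness of LoTFair:\\ A Short Proof Without Drift Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system that makes decisions in real time can rarely treat two groups equally in every time slot, but it can keep the accumulated disparity small.
Du, Muthirayan, Khargonekar and Shen showed that their algorithm LoTFair does so under time-varying fairness constraints.
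Their proof combines a quadratic drift estimate, an argument by contradiction and a three-case induction.
This work replaces all three by a one-step inequality for the sum of the two dual variables.
The new proof gives the full fairness theorem, with a smaller constant and without convexity.
We also give a short proof of the companion dynamic regret bound.
That bound needs a convexity condition which the original proof uses without stating it, and we show by an example that it is false otherwise.
\end{abstract}

\section{Introduction}

Learning algorithms now approve loans and allocate energy over long periods, in environments that keep changing.
In such systems, exact parity between groups at each decision may be costly or impossible.
Long-term fairness asks instead that the disparities cancel over time.
Du, Muthirayan, Khargonekar and Shen \cite{du} model this requirement as a long-term equality constraint, and enforce it with a primal-dual algorithm named LoTFair.
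Their main guarantee \cite[Theorem~1]{du} bounds the dual variables, and hence the accumulated disparity, uniformly in time.
Their regret bound \cite[Theorem~2]{du} is built on it.

Online optimization with long-term constraints has been studied for fixed constraints \cite{mahdavi}, time-varying inequalities \cite{neelyyu}, \cite{chen}, and stochastic equalities \cite{wei}.
The closest predecessor of \cite{du} is the work of Chen, Ling and Giannakis \cite{chen}: LoTFair is their saddle-point method applied to the pair of constraints $g_t\le0$ and $-g_t\le0$.
However, their theorem needs a point at which all constraints are strictly negative, and this pair has none.
The proof in \cite{du}, which is the only earlier one we know, therefore has two stages.
The first bounds the difference of the two multipliers, by estimating the drift of their squared norm and analyzing a hypothetical first violation.
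The second recovers each multiplier from the difference, by a three-case induction that looks back to the last time one of them vanished.

A single scalar can often be bounded more directly: if it cannot increase once it is above a threshold, it overshoots by at most one step.
This idea is well known for virtual queues \cite{neely}, adaptive conformal inference \cite{gibbs} and gradient equilibrium \cite{ajt}, and we borrow it.
The obstacle here is that LoTFair responds only to the \emph{difference} of its multipliers, which is not a running sum of the disparities because the updates are clipped at zero.

Our observation is that a threshold for the difference bounds the \emph{sum} of the multipliers in a single step.
This removes the drift estimate and both stages above.
The complete proof of the fairness theorem is Appendix~\ref{app:one}, and it uses no outside result.
For the regret we follow the usual telescoping argument \cite{zinkevich}, \cite{chen}, \cite{du}, with a shifted comparator that allows the feasible set to move.

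Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:method} recalls the algorithm.
Section~\ref{sec:analysis} states the metrics, assumptions and bounds.
The appendices contain the proofs and two examples concerning the hypotheses.

\section{Problem Formulation}\label{sec:problem}

The model is that of \cite{du}.
In slot $t$ a learner selects $\x_t\in\X_t$, where all the sets $\X_t$ lie in a fixed set $\X\subseteq\mathbb{R}^n$.
It then learns a cost function $f_t$ and a real-valued function $g_t$.
The value $g_t(\x)$ is the signed disparity that the decision $\x$ creates between two groups.
The target problem is
\begin{align}\label{problem}
\min_{\x_t\in\X_t,\,\forall t}\ \sum_{t=1}^T f_t(\x_t)\qquad\text{s.t. }\sum_{t=1}^T g_t(\x_t)=0 .
\end{align}
For example, in the classification task of \cite{du}, $g_t$ is a difference of average logistic scores and is in general not convex.
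In their electricity market, $g_t$ is affine, while $\X_t$ moves with supply and demand.
All norms below are Euclidean.

\section{Method}\label{sec:method}

LoTFair splits the equality in \eqref{problem} into two inequalities, with constraint vector $\gb_t=[g_t,-g_t]^\top$ and multipliers $\bm\lambda_t=[\lambda_{1,t},\lambda_{2,t}]^\top$.
Write
\begin{align*}
\delta_t\coloneqq\lambda_{1,t}-\lambda_{2,t},\qquad s_t\coloneqq\lambda_{1,t}+\lambda_{2,t},
\end{align*}
so that $\bm\lambda_{t+1}^\top\gb_t=\delta_{t+1}g_t$, and let $\va_t\coloneqq\nabla f_t(\x_t)$.
With stepsizes $\alpha,\mu>0$, the updates are
\begin{align}
\lambda_{1,t+1}&=\max\big(0,\lambda_{1,t}+\mu g_t(\x_t)\big),\label{dual1}\\
\lambda_{2,t+1}&=\max\big(0,\lambda_{2,t}-\mu g_t(\x_t)\big),\label{dual2}\\
\x_{t+1}&\in\operatorname*{arg\,min}_{\x\in\X_{t+1}}\Big\{\va_t^\top(\x-\x_t)+\delta_{t+1}g_t(\x)\notag\\
&\hspace{9em}+\frac{\|\x-\x_t\|^2}{2\alpha}\Big\}.\label{primal}
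\end{align}
As in \cite{du}, the minimum in \eqref{primal} is taken to be attained.
Any minimizer may be used.

\begin{algorithm}
\caption{LoTFair \cite{du}}\label{alg}
\begin{algorithmic}[1]
\State choose any $\x_1\in\X_1$ and set $\bm\lambda_1=\mathbf 0$
\For{$t=1,2,\dots$}
\State play $\x_t$, then receive $f_t$ and $g_t$
\State compute $\bm\lambda_{t+1}$ by \eqref{dual1}--\eqref{dual2} and $\x_{t+1}$ by \eqref{primal}
\EndFor
\end{algorithmic}
\end{algorithm}

The recursions \eqref{dual1}--\eqref{dual2} are the classical upper and lower cumulative-sum statistics \cite{page}.
Their sum is the range of the partial sums of $\mu g_t(\x_t)$.
This suggests studying $s_t$, although the proof does not use the fact.

\section{Performance Analysis}\label{sec:analysis}

\subsection{Performance Metrics}
The dynamic fairness and the dynamic regret are
\begin{align*}
\FT\coloneqq\sum_{t=1}^T g_t(\x_t),\qquad
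\RT\coloneqq\sum_{t=1}^T\big(f_t(\x_t)-f_t(\x_t^*)\big),
\end{align*}
where $\x_t^*$ minimizes $f_t$ over $\{\x\in\X_t: g_t(\x)=0\}$.

\subsection{Performance Bounds}
The assumptions are those of \cite{du}, numbered as there.
Each is required for all $t$.

\noindent\textit{Assumption 1}: $f_t$ and $g_t$ are convex.

\noindent\textit{Assumption 2}: $\|\nabla f_t\|\le G$ and $|g_t|\le M$ on $\X$.

\noindent\textit{Assumption 3}: $\X$ and $\X_t$ are convex, and $\X$ has diameter at most $R$.

\noindent\textit{Assumption 4}: For a fixed $\epsilon>0$, there are $\tilde\x_t,\tilde{\tilde\x}_t\in\X_{t+1}$ with $g_t(\tilde\x_t)\le-\epsilon$ and $g_t(\tilde{\tilde\x}_t)\ge\epsilon$.

\noindent\textit{Assumption 5}: $\epsilon>\Vb\coloneqq\sup_t\sup_{\x\in\X}|g_{t+1}(\x)-g_t(\x)|$.

In \cite{du} the points of Assumption 4 are called interior points, and the set is not named.
The proof there compares them with the minimizer in \eqref{primal}, so the set is $\X_{t+1}$.
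Placing them only in $\X$ or in $\X_t$ would make the theorem false (Appendix~\ref{app:slater}).
We do not need them to be interior.

The constant in \cite[Theorem~1]{du} is
\begin{align}\label{lambdabar}
\bar\lambda\coloneqq2\mu M+\frac{2GR+\frac{R^2}{2\alpha}+\mu M^2}{\epsilon-\Vb}.
\end{align}

\noindent\textbf{Theorem 1:} If Assumptions 2--5 hold, the multipliers of Algorithm~\ref{alg} satisfy, for all $t$,
\begin{align}\label{sumbound}
\lambda_{1,t}+\lambda_{2,t}\le2\mu M+\frac{GR+\frac{R^2}{2\alpha}}{\epsilon-\Vb}.
\end{align}
In particular $\lambda_{1,t},\lambda_{2,t}\le\bar\lambda$, and for all $T$,
\begin{align}\label{fairbound}
|\FT|\le\frac{\bar\lambda}{\mu}=2M+\frac{\frac{2GR}{\mu}+\frac{R^2}{2\mu\alpha}+M^2}{\epsilon-\Vb}.
\end{align}
\textit{The proof is in Appendix~\ref{app:one}.}

The second sentence is the full conclusion of \cite[Theorem~1]{du}.
The proof uses no convexity, either of the functions or of the sets.

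The regret bound needs one more condition.

\noindent\textit{Assumption 6}: $\delta_{t+1}g_t$ is convex.

This is automatic when both constraints $g_t$ and $-g_t$ are convex, that is, when $g_t$ is affine.
It is not listed in \cite[Theorem~2]{du}.
However, the proof there opens by asserting that the objective in \eqref{primal} is $1/\alpha$-strongly convex, which is equivalent to Assumption 6.
Under Assumptions 1--5 alone the regret bound is false (Appendix~\ref{app:convex}).

Define $V(\gb_t)\coloneqq\sup_{\x\in\X}\|\gb_{t+1}(\x)-\gb_t(\x)\|$ and the accumulated variations
\begin{align*}
V_x\coloneqq\sum_{t=1}^{T-1}\|\x_{t+1}^*-\x_t^*\|,\qquad V_g\coloneqq\sum_{t=1}^{T-1}V(\gb_t).
\end{align*}

\noindent\textbf{Theorem 2:} If Assumptions 1--6 hold, Algorithm~\ref{alg} satisfies
\begin{align}\label{regretbound}
\RT\le\frac R\alpha V_x+\frac{R^2}{2\alpha}+\bar\lambda V_g+\mu M^2T+\frac{\alpha G^2T}{2}.
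\end{align}
\textit{The proof is in Appendix~\ref{app:two}.}

This implies the bound of \cite[Theorem~2]{du}, which has an extra $\mu M^2/2$ and one more term in each variation.
The proof in \cite{du} also uses $\x_t^*\in\X_{t+1}$, which is not needed here.

The rates follow by substitution, with $G,M,R$ and $\epsilon-\Vb$ fixed.
Let $V^+=\max(1,V_x,V_g)$.
The choice $\alpha=\mu=T^{-1/3}$ gives
\begin{align*}
|\FT|=\mathcal O(T^{2/3}),\qquad\RT\le\mathcal O(V^+T^{1/3}+T^{2/3}),
\end{align*}
and the choice $\alpha=\mu=\sqrt{V^+/T}$ gives
\begin{align*}
|\FT|=\mathcal O(T/V^+),\qquad\RT\le\mathcal O(\sqrt{V^+T}).
\end{align*}

\section{Conclusion}
The long-term fairness of LoTFair rests on two facts.
A multiplier cannot grow when it is far above the other, and their sum cannot grow unless one of them is clipped at zero.
Together these bound the sum, with no drift analysis and no convexity.
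Convexity matters only for the regret, where it is needed for the signed penalty $\delta_{t+1}g_t$.

\begin{thebibliography}{10}

\bibitem{du}
R.~Du, D.~Muthirayan, P.~P. Khargonekar, and Y.~Shen, ``Long-term fairness for real-time decision making: A constrained online optimization approach,'' arXiv:2401.02552, version of Jan. 2024.

\bibitem{mahdavi}
M.~Mahdavi, R.~Jin, and T.~Yang, ``Trading regret for efficiency: Online convex optimization with long term constraints,'' \emph{Journal of Machine Learning Research}, vol.~13, pp. 2503--2528, 2012.

\bibitem{neelyyu}
M.~J. Neely and H.~Yu, ``Online convex optimization with time-varying constraints,'' arXiv:1702.04783, 2017.

\bibitem{chen}
T.~Chen, Q.~Ling, and G.~B. Giannakis, ``An online convex optimization approach to proactive network resource allocation,'' \emph{IEEE Transactions on Signal Processing}, vol.~65, no.~24, pp. 6350--6364, 2017.

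\bibitem{wei}
X.~Wei, H.~Yu, and M.~J. Neely, ``Online primal-dual mirror descent under stochastic constraints,'' arXiv:1908.00305, 2019.

\bibitem{neely}
M.~J. Neely, ``Dynamic optimization and learning for renewal systems,'' arXiv:1011.5942, 2010.

\bibitem{gibbs}
I.~Gibbs and E.~Cand\`es, ``Adaptive conformal inference under distribution shift,'' in \emph{Advances in Neural Information Processing Systems}, vol.~34, 2021.

\bibitem{ajt}
A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani, ``Gradient equilibrium in online learning: Theory and applications,'' arXiv:2501.08330, 2025.

\bibitem{zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proceedings of the International Conference on Machine Learning}, 2003, pp. 928--936.

\bibitem{page}
E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, pp. 100--115, 1954.

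\end{thebibliography}

\appendices

\section{Proof of Theorem 1}\label{app:one}

Let $C\coloneqq GR+\frac{R^2}{2\alpha}$.
The linear and quadratic terms in \eqref{primal} vary over $\X$ by at most $GR$ and $\frac{R^2}{2\alpha}$, respectively.
So for $t\ge2$ the minimality of $\x_t$ gives
\begin{align}\label{compare}
\delta_t\big(g_{t-1}(\x_t)-g_{t-1}(\z)\big)\le C\qquad\forall\,\z\in\X_t .
\end{align}

Let $B\coloneqq C/(\epsilon-\Vb)$.
We claim that for every $t\ge1$,
\begin{align}\label{step}
s_{t+1}\le\max(s_t,\;B+2\mu M).
\end{align}
Put $u\coloneqq\mu g_t(\x_t)$.
Negating all the constraint functions and exchanging the two multipliers preserves the algorithm, Assumptions 2--5 and \eqref{compare}.
So we may suppose $u\ge0$.

First, $\delta_t\le B$.
This is clear if $\delta_t\le0$, which covers $t=1$.
Otherwise take $\z=\tilde\x_{t-1}$ in \eqref{compare}.
Since $g_{t-1}(\x_t)\ge g_t(\x_t)-\Vb\ge-\Vb$, we get $\delta_t(\epsilon-\Vb)\le C$.

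Second, \eqref{dual1} and \eqref{dual2} give
\begin{align*}
s_{t+1}&=\lambda_{1,t}+u+\max(0,\lambda_{2,t}-u)\\
&=\max(s_t,\;\lambda_{1,t}+u)\ \le\ \max(s_t,\;\delta_t+2u),
\end{align*}
because $\lambda_{1,t}+u$ is the average of $s_t$ and $\delta_t+2u$.
As $u\le\mu M$, this proves \eqref{step}.

Since $s_1=0$, it follows that $s_t\le B+2\mu M$ for all $t$, which is \eqref{sumbound}.
Finally, summing the updates gives $\lambda_{1,T+1}\ge\mu\FT$ and $\lambda_{2,T+1}\ge-\mu\FT$.
Hence $\mu|\FT|\le s_{T+1}\le\bar\lambda$, which is \eqref{fairbound}.
\hfill$\blacksquare$

\section{Proof of Theorem 2}\label{app:two}

For $\z\in\X_{t+1}$, compare $\x_{t+1}$ with $\x_{t+1}+\theta(\z-\x_{t+1})$ in \eqref{primal}, apply Assumption 6, divide by $\theta$ and let $\theta\downarrow0$.
This gives the optimality condition
\begin{align}\label{vi}
&\delta_{t+1}\big(g_t(\x_{t+1})-g_t(\z)\big)\notag\\
&\qquad\le\Big(\va_t+\frac{\x_{t+1}-\x_t}{\alpha}\Big)^{\!\top}(\z-\x_{t+1}).
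\end{align}

\textit{The multipliers.}
Since $\mathbf p^\top\mathbf q\le\|\mathbf p+\mathbf q\|^2/4$, the right side of \eqref{vi} is at most $C'\coloneqq GR+\frac{R^2}{4\alpha}$.
Thus \eqref{compare} holds with $C'$ in place of $C$, and Appendix~\ref{app:one} gives
\begin{align}\label{twothirds}
|\delta_t|\le s_t\le2\mu M+\frac{C'}{\epsilon-\Vb}\le\frac23\bar\lambda\le\frac{\bar\lambda}{\sqrt2}.
\end{align}
The third inequality holds because $M\ge\epsilon$, so that \eqref{lambdabar} implies $\bar\lambda\ge3\mu M+2C'/(\epsilon-\Vb)$.

Squaring and adding \eqref{dual1} and \eqref{dual2} gives
\begin{align*}
\|\bm\lambda_{t+1}\|^2\le\|\bm\lambda_t\|^2+2\mu\delta_tg_t(\x_t)+2\mu^2M^2 .
\end{align*}
Summing over $t\le T$ and using $\bm\lambda_1=\mathbf0$, we obtain
\begin{align}\label{dualsum}
-\sum_{t=2}^T\delta_tg_t(\x_t)\le\mu M^2T .
\end{align}

\textit{The decisions.}
Put
\begin{align*}
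\ve_t=\x_t-\x_t^*,\quad\vw_t=\ve_t-\alpha\va_t,\quad\vd_t=\x_{t+1}^*-\x_t^*,
\end{align*}
and take $\z=\x_{t+1}^*$ in \eqref{vi}.
We have $g_{t+1}(\z)=0$, and $|g_{t+1}-g_t|\le V(\gb_t)/\sqrt2$ at both $\x_{t+1}$ and $\z$.
By \eqref{twothirds}, the left side of \eqref{vi} is therefore at least $\delta_{t+1}g_{t+1}(\x_{t+1})-\bar\lambda V(\gb_t)$.
The right side equals
\begin{align*}
\frac{(\vw_t-\ve_{t+1}-\vd_t)^\top\ve_{t+1}}{\alpha}
\le\frac{\|\vw_t\|^2-\|\ve_{t+1}\|^2}{2\alpha}+\frac R\alpha\|\vd_t\|.
\end{align*}
Hence
\begin{align}\label{move}
\frac{\|\ve_{t+1}\|^2-\|\vw_t\|^2}{2\alpha}
&\le\frac R\alpha\|\vd_t\|+\bar\lambda V(\gb_t)\notag\\
&\quad-\delta_{t+1}g_{t+1}(\x_{t+1}).
\end{align}
Convexity of $f_t$ and the expansion of $\|\vw_t\|^2$ give
\begin{align}\label{loss}
f_t(\x_t)-f_t(\x_t^*)\le\va_t^\top\ve_t\le\frac{\|\ve_t\|^2-\|\vw_t\|^2}{2\alpha}+\frac{\alpha G^2}{2}.
\end{align}
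Add \eqref{loss} for $t\le T$ and \eqref{move} for $t\le T-1$.
The squared norms cancel except for $(\|\ve_1\|^2-\|\vw_T\|^2)/(2\alpha)\le R^2/(2\alpha)$.
Applying \eqref{dualsum} gives \eqref{regretbound}.
\hfill$\blacksquare$

\section{Examples Concerning the Assumptions}

Neither example is used in the proofs above.

\subsection{Assumption 6 cannot be dropped}\label{app:convex}
For an integer $k\ge2$, let $T=k^3$, $\alpha=\mu=1/k$, $\X_t=\X=[-2,2]$ and $x_1=1$.
With $c_t=\min(t,k)/(4k)$, set
\begin{align*}
f_t(x)=2c_tx,\qquad
g_t(x)=\begin{cases}x^2-5/4,&t\le k,\\ x^2-1,&t>k.\end{cases}
\end{align*}
Assumptions 1--5 hold with $G=1/2$, $M=3$, $R=4$, $\Vb=1/4$ and $\epsilon=1$, using the interior points $0$ and $3/2$.

If $x_1=\dots=x_t=1$, then $\bm\lambda_{t+1}=[0,c_t]^\top$.
The objective in \eqref{primal} is then $(k/2-c_t)(x-1)^2$ plus a constant, so $x_{t+1}=1$.
Thus the learner always plays $1$.
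Every $x_t^*$ is negative, and for $t>k$ we have $x_t^*=-1$ and $c_t=1/4$.
Hence $\RT\ge k^3-k$.
On the other hand, both variations are $\mathcal O(1)$ and $\bar\lambda=\mathcal O(k)$.
So the bound \eqref{regretbound} and the bound of \cite[Theorem~2]{du} are $\mathcal O(k^2)$, and both fail for large $k$.

\subsection{The set in Assumption 4}\label{app:slater}
Let $\X=\{\x\in[-4,4]^2:|x^{(1)}-x^{(2)}|\le3\}$, $f_t=0$, $\alpha=18$ and $\mu=1$.
For $t\ge0$, let $g_t(\x)$ be $x^{(1)}$ if $t$ is odd and $x^{(2)}$ if $t$ is even.
Then $\Vb=3$.
In slot $t$, describe points by the coordinates $(g_{t-1}(\x),g_t(\x))$, and let $\X_t$ be the triangle with vertices
\begin{align*}
\mathbf r_t=(-2,1),\qquad\mathbf p_t=(-1,-4),\qquad\mathbf q_t=(4,4).
\end{align*}
Interior points of $\X_t$ near $\mathbf p_t$ and $\mathbf q_t$ have $g_t\le-7/2$ and $g_t\ge7/2$, respectively.
So Assumptions 1--5 hold with $\epsilon=7/2$ if $\X_{t+1}$ is replaced by $\X_t$ in Assumption 4.

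Start at $\x_1=\mathbf r_1$, and suppose that $t\ge2$ and $\x_j=\mathbf r_j$ for all $j<t$.
Then $\delta_t=t-1$, and $\x_{t-1}=(1,-2)$ in the coordinates of slot $t$.
The strictly convex objective defining $\x_t$ has gradient $(\delta_t-\frac16,\frac16)$ at $\mathbf r_t$.
Its inner products with $\mathbf p_t-\mathbf r_t$ and $\mathbf q_t-\mathbf r_t$ are $\delta_t-1\ge0$ and $6\delta_t-\frac12>0$, so $\x_t=\mathbf r_t$.
Hence $\FT=T$ for all $T$, and \eqref{fairbound} fails for large $T$.

\end{document}
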